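\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\def\independent{\perp\!\!\!\perp}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\R{\mathbb{R}}
\def\ii{\mathrm{i}}
\def\BL{\mathrm{BL}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{Sharp logarithmic limits to inference in parallel shadow variable
models for mediator and outcome missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When a mediator and an outcome both influence their own missingness, one
external shadow variable can identify their joint distribution. Nguyen, Nabi,
Yang, Ringlein and Stuart give three models that achieve this, called
combined, sequential and parallel. We determine how far their identification
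results can be turned into inference. First suppose that $d$ incomplete
variables and an $r$-dimensional shadow are jointly normal, with loadings in
general position and response probabilities bounded away from zero. The
combined and sequential models then allow root-$n$ estimation under their
rank conditions. In the parallel model, with $1\le r<d$ and response
probabilities of H\"older smoothness $s$, the minimax rate for the mean is
exactly $(\log n)^{-\{(r+1)s+1\}/2}$. For natural direct and indirect effects
with a scalar shadow it is $(\log n)^{-(s+1/2)}$. We then replace normality by
a moment bound and allow any graph of effects of variables on one another's
missingness. When the truth happens to be normal and missing completely at
random, with nonzero loadings, the smallest honest confidence sets for the
mean have diameter of order $(\log n)^{-gs/2}$. Here $g$ is the size of the
smallest strongly connected set of variables that has no jointly complete
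shadow. For independent variables and a scalar shadow, $g$ is the length of
the shortest directed cycle. If there is no such set, a polynomial rate is
attainable.
\end{abstract}

\section{Introduction}

A shadow variable (SV) carries information about an incomplete variable and is
conditionally independent of its missingness. For mediation analysis,
\citet{nguyen} show that an external SV can handle the mediator and the outcome
together in three ways. Their \emph{combined} model leaves the missingness
mechanism free, and needs an SV rich enough for the pair. Their
\emph{sequential} and \emph{parallel} models need an SV rich enough for only
one variable at a time. In return, the sequential model restricts what the
first response indicator depends on, and the parallel model makes the
indicators conditionally independent.

As identification results, the last two look like alternatives of similar
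strength. \citet{nguyen} name estimation and inference as the next task. We
show that at this step the two differ greatly. Even in the linear normal
mediation model, the sample size that the parallel model needs grows
exponentially in a power of the desired precision. The sequential model can be
fitted by least squares.

\subsection{Motivating examples}

We use hypothetical versions of the two settings discussed by \citet{nguyen}.

\paragraph{Job training example.}
A trial asks about training received ($M$) and log earnings ($Y$) in a single
follow-up interview. Either quantity may affect willingness to answer either
question. A later administrative earnings record is available for everyone and
serves as the SV. Of the three models, the parallel one suits this design. How
precisely can it estimate the indirect effect?

\paragraph{School intervention example.}
A questionnaire produces several continuous scores, such as attitudes, parental
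rules and alcohol use. Each may affect its own reporting and the reporting of
some other scores. School records supply a few SVs. Which of these
cross-effects harm inference, and what is one more SV worth?

\subsection{Related work}

The SV approach is developed by \citet{tang}, \citet{dh} and \citet{miao},
among others. For one incomplete outcome, \citet{limiao} study root-$n$
estimation of means through a representer equation. \citet{diaz} obtains
root-$n$ inference in longitudinal models under range and product-rate
conditions. For several incomplete variables, \citet{liself} and \citet{zuo}
prove nonparametric identification and then estimate with parametric working
models. \citet{bucker} studies the loss of precision as the relevance of an SV
tends to zero. In our results relevance is fixed and may be strong.

The closest lower bounds we know are those of \citet{ma}. They show that,
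without an SV, a fixed amount of arbitrary nonignorable missingness leaves a
normal mean estimable at rate $(\log n)^{-1/2}$, with the information coming
from the tails. \citet{verchand} and \citet{maci} continue this line, for high
dimensions and for confidence intervals. Our bounds hold in models that are
nonparametrically identified by an SV. They show how smoothness, the dimension
of the SV and the missingness graph enter the exponent.

Several ideas in the proofs are borrowed. Hiding frequencies of order
$\sqrt{\log n}$ behind normal noise is classical in deconvolution
\citep{carroll,fan}. Perturbing two nuisance functions together so that their
product moves the target is used by \citet{robins09}, and higher-order
expansions of the bias by \citet{robins08}. \citet{shah} exploit the fact that
fine detail in a continuous variable can undo a conditional independence. We
also use moduli of continuity \citep{donoho,low} and minimum distance
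estimation \citep{yatracos}.

\subsection{Our contributions}

\subsubsection{On missing data in mediation analysis}

Table~\ref{tab} gives the rates for natural direct and indirect effects when
the full data are normal within treatment arms. The bound for the parallel
model applies to every estimator, however it uses the incomplete records. No
finite degree of smoothness gives a polynomial rate.

\begin{table}[h]
\centering
\caption{Worst-case error for natural effects under normality and uniform
positivity, with nonzero SV coefficients as specified in
Section~\ref{sec:normal}.}
\label{tab}
\medskip
\begin{tabular}{llll}
Model & SV dimension & Response probabilities & Best error\\\hline
Combined & 2 (full rank) & no smoothness needed & $O(n^{-1/2})$\\
Sequential & 1 & no smoothness needed & $O(n^{-1/2})$\\
Parallel & 1 & H\"older smoothness $s$ & $\asymp(\log n)^{-(s+1/2)}$\\\hline
\end{tabular}
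\end{table}

\subsubsection{Shadow variable theory in general}

We prove two results, each with matching upper and lower bounds.
Theorem~\ref{thm:normal} gives minimax rates for normal full data, for any
number of variables and any SV of lower dimension with loadings in general
position. Theorem~\ref{thm:graph} lets the full-data distribution be
nonparametric and covers every graph of cross-effects. It gives the smallest
size of an honest confidence set at normal laws that are missing completely at
random (MCAR), whenever that size is not polynomially small.

\subsection{Overview of the paper}

Section~\ref{sec:setting} sets out the models. Section~\ref{sec:normal} treats
normal full data, and Section~\ref{sec:graph} treats general graphs without
assuming normality. Section~\ref{sec:discussion} discusses the scope of the
results. Proofs are in the Appendix.

\section{Setting}\label{sec:setting}

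\subsection{Setting and estimands}

Let $V=(V_1,\dots,V_d)$ be real variables with response indicators
$R\in\{0,1\}^d$, and let $Z\in\R^r$, $r\ge1$, be always observed. We see $n$
independent copies of $O=(R,R_1V_1,\dots,R_dV_d,Z)$. A law of $(V,Z,R)$ is
denoted by $\P$, and the law of $O$ by $\P^O$. The estimands are the mean $\mu$
and covariance $\Sigma$ of $V$.

For mediation, take $V=(M,Y)$ in each arm of a randomized trial with $n$ units
per arm and no covariates. Suppose the regression of $Y$ on $M$ is linear in
the treated arm, with slope $\beta$. Under the usual causal assumptions
\citep{pearl}, the natural indirect and direct effects are
\begin{equation}\label{eq:effects}
\mathrm{NIE}=\beta(\mu_{M,1}-\mu_{M,0}),\qquad
\mathrm{NDE}=\mu_{Y,1}-\mu_{Y,0}-\mathrm{NIE},
\end{equation}
where the second subscript is the arm.

\subsection{Missingness models: initial considerations}

\subsubsection{The parallel model}

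Let $G$ be a directed graph without loops on $[d]=\{1,\dots,d\}$. An arrow
$i\to j$ means that $V_i$ may influence $R_j$. Every variable may also
influence its own indicator. Cycles in $G$ are allowed, as they create no cycle
in the causal graph. Put $N(j)=\{j\}\cup\{i:i\to j\}$ and
$N(S)=\bigcup_{j\in S}N(j)$, and write $\pi_j(v)=\P(R_j=1\mid V=v)$.

Fix $s>0$, $0<\kappa<1/2$ and $H\ge1$. With $m=\lceil s\rceil-1$, let
$\|h\|_{C^s}$ be the largest of the supremum norms of the derivatives of $h$ of
orders $0,\dots,m$ and the $(s-m)$-H\"older constants of those of order $m$.

\paragraph{Assumption P($G$):}
\begin{align}
&Z\independent R\mid V,\tag{P-1}\label{P1}\\
&R_1,\dots,R_d\text{ are mutually independent given }V,\tag{P-2}\\
&\pi_j(v)\text{ depends only on }v_{N(j)},\tag{P-3}\\
&\pi_j\ge\kappa\text{ and }\|\pi_j\|_{C^s}\le H.\tag{P-4}
\end{align}
When $G$ has all possible arrows we call this Assumption P. For $d=2$, its
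first two parts are the independence assumptions of the parallel model A2 of
\citet{nguyen}.

\subsubsection{Normal laws and identification}

We write a nondegenerate normal law of $(V,Z)$ as
\begin{equation}\label{eq:normal}
V\sim \mathcal N(\mu,\Sigma),\qquad Z\mid V\sim \mathcal N(a+BV,\Omega).
\end{equation}
Suppose that P($G$) holds and no column of the loading matrix $B$ is zero. Then
$Z$ is complete for each $V_j$ given the other variables among complete cases,
because convolution with a normal density is injective. This is the
completeness condition of the parallel model. It identifies each $\pi_j$ and
hence the full-data law, without using knowledge of normality.

\subsubsection{A useful identity}

For $D\subseteq[d]$, write $V_{-D}$ for the variables outside $D$. For a family
of functions such as $\pi_j$, write $\pi_D=\prod_{j\in D}\pi_j$. Let
$x_j=1/\pi_j$. Let $Q_D$ be the subprobability law of $(V_{-D},Z)$ on the event
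that all of $V_{-D}$ is observed, and put $Q=Q_\emptyset$. Under P($G$),
\begin{equation}\label{eq:Q}
\int\psi\,dQ_D=\int\psi(v_{-D},z)\,x_D(v)\,dQ,
\qquad (V,Z)\text{ has law }x_{[d]}\,Q.
\end{equation}
So the target involves the product of all $d$ weights, while the data show each
partial product $x_D$ only after averaging over $V_D$.

\section{Minimax rates with normal full data}\label{sec:normal}

\paragraph{Assumption N:}
Model \eqref{eq:normal} holds with $1\le r\le d$. The parameter
$\theta=(\mu,\Sigma,a,B,\Omega)$ lies in a compact set $\Theta$ with nonempty
interior. Throughout $\Theta$, the matrices $\Sigma$ and $\Omega$ are positive
definite and every $r$ columns of $B$ are linearly independent.

\subsection{Combined and sequential models}

We start with an elementary benchmark. As in \citet{tang}, it rests on
regressing the SV on the incomplete variables. Let $b_j$ be the coefficient
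vector of $V_j$ in $\E[Z\mid V_1,\dots,V_j]$.

\begin{proposition}\label{prop}
Assume N, \eqref{P1} and $\P(R_1=\dots=R_d=1\mid V)\ge\kappa^d$. Assume also
one of the following:
\begin{itemize}
\item[(i)] (combined) $r=d$;
\item[(ii)] (sequential) for each $j$,
$(R_1,\dots,R_j)\independent(V_{j+1},\dots,V_d)\mid V_1,\dots,V_j$, and
$b_j\ne0$ throughout $\Theta$.
\end{itemize}
Then $\mu$ and $\Sigma$ can be estimated with expected error $O(n^{-1/2})$,
uniformly over the model.
\end{proposition}

\subsection{The parallel model}

\begin{theorem}\label{thm:normal}
Let $1\le r<d$. With suprema over all laws satisfying P and N, and infima over
all estimators,
\[
\inf_{\hat\mu}\sup_{\P}\E|\hat\mu-\mu|\asymp(\log n)^{-\frac{(r+1)s+1}{2}},
\qquad
\inf_{\hat\Sigma}\sup_{\P}\E\|\hat\Sigma-\Sigma\|
\asymp(\log n)^{-\frac{(r+1)s+2}{2}}
\]
as $n\to\infty$. The lower bounds hold even if the law of $Z$ given $V$ is
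known to be that of a given interior point of $\Theta$.
\end{theorem}

\begin{corollary}\label{cor}
Let $d=2$ and $r=1$, and let each arm satisfy P and N. The minimax expected
error for each of the effects \eqref{eq:effects} is of order
$(\log n)^{-(s+1/2)}$. This remains true if the two arms are known to share
$(\Sigma,a,B,\Omega)$.
\end{corollary}

The last statement covers the traditional linear mediation model with no
treatment--mediator interaction.

\subsection{Comments on these rates}

Put $\omega=\sqrt{\log n}$. Normal noise hides oscillations in the weights at
frequencies above a multiple of $\omega$. Smoothness limits their amplitude to
order $\omega^{-s}$. A single hidden oscillation averages out and hardly moves
the mean. A product of several can have a slowly varying part.

An $r$-dimensional SV recovers the slowly varying part of any product of at
most $r$ weights. The first product it cannot recover has $r+1$ factors, and so
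has size $\omega^{-(r+1)s}$. Normality allows the log density to be compared at
points a distance of order $\omega$ apart. This gains a factor $\omega^{-1}$
for the mean and $\omega^{-2}$ for the covariance.

The main difficulty in the lower bound is that both full-data laws must be
exactly normal, while all $2^d$ missingness patterns nearly agree.
Lemma~\ref{lem:match} constructs response probabilities that do this.

\subsection{Relating to the job training example}

Under the assumptions of Corollary~\ref{cor}, guaranteeing an error of $\eta$
in the indirect effect requires $\log n$ of order $\eta^{-2/(2s+1)}$.
Proposition~\ref{prop} suggests two changes of design. One is to measure
training before earnings are realized, if this makes the sequential assumption
credible. The other is to find a second SV with different loadings. Under the
conditions of the proposition, either change makes $n$ of order $\eta^{-2}$
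sufficient, and also allows the indicators to share unobserved causes.

\section{Confidence sets for general graphs}\label{sec:graph}

An analyst may be unwilling to assume normality, but able to exclude some
cross-effects. The analyst may also hope for short intervals when the
missingness happens to be harmless. This section determines when that is
possible.

Fix $J>0$. Let $\mathcal P_G$ contain all laws satisfying P($G$) and
$\E(|V|^2+|Z|^2)\le J$. Confidence sets $\mathcal C_n$ are \emph{honest} at
level $1-\alpha$ if
\[
\liminf_{n\to\infty}\inf_{\P\in\mathcal P_G}
\P\{\mu(\P)\in \mathcal C_n\}\ge1-\alpha .
\]
We evaluate their size at a law $\P_0$ of the following kind.

\paragraph{Assumption N$_0$:}
Under $\P_0$, $(V,Z)$ has a nondegenerate normal law \eqref{eq:normal}, no
column of $B$ is zero, and $\E_0(|V|^2+|Z|^2)<J$. The indicators are
independent of each other and of $(V,Z)$, with response probabilities
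$\pi_j^0\in(\kappa,1)$.

\subsection{An index of the graph}

For a set $S\subseteq[d]$, the variables $(Z,V_{-N(S)})$ are all SVs for the
missingness in $V_S$. Call $S$ \emph{shadowed} at $\P_0$ if the only vector
$\gamma\in\R^d$ supported on $S$ with
\begin{equation}\label{eq:gamma}
B\gamma=0,\qquad (\Sigma^{-1}\gamma)_j=0\quad\text{for all }j\notin N(S)
\end{equation}
is $\gamma=0$. Equivalently, in the regression of $(Z,V_{-N(S)})$ on
$V_{N(S)}$, the coefficient matrix of $V_S$ has full column rank. This is the
normal version of combined completeness for $V_S$. Every singleton is shadowed
under N$_0$.

A nonempty set is \emph{strongly connected} if any of its vertices can be
reached from any other by a directed path within the set. Define
\[
g=\min\{|S|:S\text{ is strongly connected and not shadowed}\},
\]
with $g=\infty$ if there is no such set. Note that $g\ge2$.

\subsection{The smallest honest confidence sets}

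\begin{theorem}\label{thm:graph}
Let $G$ be any graph as above.
\begin{itemize}
\item[(i)] There are confidence sets $\mathcal C_n$ for $\mu$ whose coverage
tends to one uniformly over $\mathcal P_G$, and which have the following
property. For every $\P_0$ satisfying N$_0$ there are $c,C>0$ such that, with
$\P_0$-probability tending to one,
\[
\operatorname{diam}\mathcal C_n\le
\begin{cases}C(\log n)^{-gs/2}&\text{if }g<\infty,\\
Cn^{-c}&\text{if }g=\infty.\end{cases}
\]
\item[(ii)] If $\P_0$ satisfies N$_0$ and $g<\infty$, there is $c>0$ such that
all confidence sets that are honest at level $1-\alpha$ satisfy
\[
\liminf_{n\to\infty}\P_0\{\operatorname{diam}\mathcal C_n
\ge c(\log n)^{-gs/2}\}\ge1-2\alpha .
\]
This holds even if coverage is required only at laws that share with $\P_0$
both the distribution of $(V,Z)$ among complete cases and that of $Z$ given
$V$.
\end{itemize}
\end{theorem}

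The last sentence shows that the lower bound is not due to a failure of
completeness. The competing laws satisfy every complete-case completeness
condition that $\P_0$ does.

\subsection{Comments on this result}

The index is easy to read in three cases.
\begin{itemize}
\item If $G$ is acyclic, or $B$ has rank $d$, then $g=\infty$.
\item If $G$ has all arrows, $r<d$, and every $r$ columns of $B$ are
independent, then $g=r+1$.
\item If $r=1$ and $\Sigma$ is diagonal, no set with two or more elements is
shadowed. Then $g$ is the length of the shortest directed cycle of $G$.
\end{itemize}

The two-variable construction shows the mechanism. Let $M,Y$ be independent
standard normal variables under $\P_0$, let $Z=M+Y+\text{noise}$, and put
$L=(M-Y)/\sqrt2$. Take
\[
u_M=\varepsilon\sin\{\omega(M-Y)+L\},\qquad
u_Y=\varepsilon\cos\{\omega(M-Y)\}.
\]
Divide the two response probabilities by $1+u_M$ and $1+u_Y$, multiply the
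full-data density by both factors, and renormalize. The distribution among
complete cases does not change. The product $u_Mu_Y$ contains the slowly
varying term $\frac12\varepsilon^2\sin L$, which moves the means of $M$ and
$Y$. This term enters only the pattern in which both are missing. There it is
invisible, since $L$ is independent of $Z$. In effect, the fine detail of
$M-Y$ acts as an unobserved common cause of the two indicators.

\subsection{Relating to the school intervention example}

The relevant question is whether some group of scores influence one another's
reporting in a cycle, and whether the SVs are rich enough for that group as a
whole. Within the setting of Theorem~\ref{thm:graph}, cross-effects that all
run forward in time permit polynomial rates, however numerous they are. One
mutual pair that is not shadowed forces confidence sets of diameter at least of
order $(\log n)^{-s}$, even if the data are in fact MCAR.

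\section{Discussion}\label{sec:discussion}

The parallel model replaces joint completeness by completeness for one variable
at a time. This is enough for identification. In the settings studied here,
polynomial precision again requires joint completeness: for all the variables
in Theorem~\ref{thm:normal}, and for each strongly connected set in
Theorem~\ref{thm:graph}. When it fails, a method that guarantees root-$n$
precision must rely on further restrictions, such as a parametric response
model.

The results have limits. The logarithmic scale comes from normal noise in the
SV, and we do not treat other noise distributions or categorical variables.
Theorem~\ref{thm:graph} evaluates size only at normal MCAR laws, and when
$g=\infty$ it does not determine the best power of $n$. The procedures behind
the two theorems serve to show that the lower bounds are sharp. They use
knowledge of the model constants and are not meant for computation.

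\clearpage
\appendix
\noindent{\Large\textbf{APPENDIX}}

\section{Appendix to Section~\ref{sec:setting} (Setting)}

The positive constants $c,C$ may change from line to line. They depend only on
the fixed model constants and, in Appendix~\ref{app:graph}, on $\P_0$. We take
$n$ large and $\delta$ small. The total variation norm is $\|\cdot\|_1$.

\subsection{Two elementary facts}

Each $Q_D$ is a marginal of a restriction of $\P^O$. Conversely,
inclusion--exclusion expresses the law of each missingness pattern through
marginals of the $Q_D$. So for any two laws,
\begin{equation}\label{eq:tv}
\max_D\|Q_D-Q_D'\|_1\le\|\P^O-\P'^O\|_1\le2^d\sum_D\|Q_D-Q_D'\|_1.
\end{equation}

Next, suppose the columns of $B$ indexed by $D$ are independent. For
$\zeta\in\mathbb C^d$, choose $y\in\mathbb C^r$ with $|y|\le C|\zeta|$ such
that $B^\top y$ and $\zeta$ agree on $D$. Define
\begin{equation}\label{eq:psi}
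\psi_{D,\zeta}(v,z)=\exp\{y^\top(z-a)+(\zeta-B^\top y)^\top v
-y^\top\Omega y/2\}.
\end{equation}
This function depends only on $(v_{-D},z)$. Under \eqref{eq:normal} it
satisfies $\E[\psi_{D,\zeta}\mid V]=e^{\zeta^\top V}$.

\subsection{Functions with negligible low frequencies}

Let $\varphi$ be the $\mathcal N(\mu,\Sigma)$ density, with $(\mu,\Sigma)$ in a
compact set on which $\Sigma$ is positive definite. Let $\mathcal M(t)$ be its
moment generating function. Then
$\varphi_t(v)=e^{t^\top v}\varphi(v)/\mathcal M(t)$ is the
$\mathcal N(\mu+\Sigma t,\Sigma)$ density. The \emph{spectrum} of a bounded
function is the support of its distributional Fourier transform.

Fix a real even Schwartz function $K$ whose Fourier transform equals one on
$\{|\xi|\le2d\}$ and vanishes outside $\{|\xi|\le4d\}$. Put
$K_\omega(v)=\omega^dK(\omega v)$. All moments of $K$ of positive order vanish,
so Taylor's theorem gives
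\begin{equation}\label{eq:approx}
\|h-h*K_\omega\|_\infty\le C\|h\|_{C^s}\,\omega^{-s}.
\end{equation}

\begin{lemma}\label{lem:low}
Suppose $\|h\|_{C^s}\le C_1$ and, for some $c_1>0$,
\begin{equation}\label{eq:small}
\Big|\int e^{\zeta^\top v}h(v)\varphi(v)\,dv\Big|
\le C_1\delta^{c_1}e^{C_1|\zeta|^2}\quad\text{for all }\zeta\in\mathbb C^d.
\end{equation}
Let $\omega=c_0\sqrt{\log(1/\delta)}$, where $c_0>0$ is any sufficiently small
constant. Then, uniformly over $|t|\le\omega$:
\begin{itemize}
\item[(a)] $\int|h|^m\varphi_t\le C_m\,\omega^{-ms}$ for each $m\ge1$;
\item[(b)] $|\int h\,b\,\varphi_t|\le C\delta^c\|b\|_\infty$ for every bounded
$b$ with spectrum in $\{|\xi|\le d\omega\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F_t=h\varphi_t$ with $|t|\le2\omega$. By \eqref{eq:small}, its Fourier
transform is at most $C\delta^{c_1}e^{C\omega^2}$ in modulus on
$\{|\xi|\le4d\omega\}$, where $C$ does not depend on $c_0$. For small $c_0$,
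Fourier inversion gives
\begin{equation}\label{eq:lowpass}
\|F_t*K_\omega\|_\infty\le C\delta^{c_1/2}.
\end{equation}

Since $\varphi_t$ is a translate of $\varphi$, we have $\|F_t\|_{C^s}\le C$. By
\eqref{eq:approx} and \eqref{eq:lowpass}, $\|F_t\|_\infty\le C\omega^{-s}$.
Evaluating at the center of $\varphi_t$ gives $|h(\mu+\Sigma t)|\le
C\omega^{-s}$. Thus $|h|\le C\omega^{-s}$ on the ellipsoid
$\{|\Sigma^{-1}(v-\mu)|\le2\omega\}$. For $|t|\le\omega$, the complement has
$\varphi_t$-probability at most $Ce^{-c\omega^2}$. This proves (a).

For (b), we have $b=b*K_\omega$, so $\int F_tb=\int(F_t*K_\omega)b$. Split the
integral at distance $T$ from $\mu+\Sigma t$. Inside, use \eqref{eq:lowpass}.
Outside, apply Markov's inequality to $|F_t|*|K_\omega|$, whose first absolute
moment about that point is bounded. This gives
$\|F_t*K_\omega\|_1\le CT^d\delta^{c_1/2}+C/T$. Take
$T=\delta^{-c_1/(2d+2)}$.
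\end{proof}

\section{Appendix to Section~\ref{sec:normal} (Minimax rates with normal full
data)}

\subsection{Proof of Proposition~\ref{prop}}

Let $m_j(v_1,\dots,v_j)$ and $\Omega_j$ be the mean and covariance of $Z$ given
$V_1,\dots,V_j$, for $0\le j\le d$. In case (ii), the probability that
$R_1=\dots=R_j=1$ given $(V,Z)$ depends only on $V_1,\dots,V_j$. So the
regression among these respondents has parameters $(m_j,\Omega_j)$. Iterated
expectation and the variance decomposition give
\[
\E[V_j\mid V_{<j}]=\frac{b_j^\top\{m_{j-1}(V_{<j})-m_j(V_{<j},0)\}}{|b_j|^2},
\qquad
\operatorname{Var}(V_j\mid V_{<j})
=\frac{\operatorname{tr}(\Omega_{j-1}-\Omega_j)}{|b_j|^2}.
\]
These determine $(\mu,\Sigma)$. In case (i), the complete-case regression gives
$(a,B,\Omega)$. Then $\mu=B^{-1}(\E Z-a)$ and
$\Sigma=B^{-1}(\operatorname{Var}Z-\Omega)B^{-\top}$.

In both cases $(\mu,\Sigma)$ is a rational function of finitely many observed
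moments. Positivity and compactness bound the denominators away from zero, so
this function is uniformly Lipschitz in a neighborhood of fixed radius around
the true moments. The sample moments have mean squared error $O(1/n)$, and leave
that neighborhood with probability $O(1/n)$. Substitute them and project onto
the compact parameter range, using a fixed value if a denominator vanishes.
\qed

\subsection{Theorem~\ref{thm:normal}: upper bounds}

\paragraph{Comparing two laws.}
Let $\P,\P'$ satisfy P and N, with $\|\P^O-\P'^O\|_1\le\delta$. Unprimed
quantities refer to $\P$. For $|D|\le r$, put $h_D=\pi_{[d]}(x_D-x_D')$, which
has bounded $C^s$ norm. By \eqref{eq:Q}, with $\psi=\psi_{D,\zeta}$,
\[
\int e^{\zeta^\top v}h_D\,\varphi
=\int\psi\,(x_D-x_D')\,dQ
=\int\psi\,d(Q_D-Q_D')+\int\psi\,x_D'\,d(Q'-Q).
\]
The second moments of $|\psi|$ under $\P$ and $\P'$ are at most
$Ce^{C|\zeta|^2}$. By Cauchy--Schwarz and \eqref{eq:tv}, $h_D$ satisfies
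\eqref{eq:small} with $c_1=1/2$. Take $\omega$ as in Lemma~\ref{lem:low}.

Let $\bar x_j=x_j*K_{\omega/(4d)}$. It is bounded, has spectrum in
$\{|\xi|\le\omega\}$, and satisfies
\[
|x_j-\bar x_j|\le C\omega^{-s},\qquad
|x_j'-\bar x_j|\le C\omega^{-s}+C|h_{\{j\}}|.
\]
For $y=x$ and for $y=x'$, expand
\begin{align*}
y_{[d]}&=\sum_{S\subseteq[d]}\bar x_{[d]\setminus S}
\prod_{j\in S}(y_j-\bar x_j)\\
&=\sum_{|D|\le r}k_D\,\bar x_{[d]\setminus D}\,y_D
+\sum_{|S|>r}\bar x_{[d]\setminus S}\prod_{j\in S}(y_j-\bar x_j),
\end{align*}
where $k_D=\sum_{S\supseteq D,\,|S|\le r}(-1)^{|S\setminus D|}$. Subtract the
two expansions and integrate against $\pi_{[d]}\varphi_t$, for $|t|\le\omega$.
The first sum contributes $O(\delta^c)$ by Lemma~\ref{lem:low}(b). The second
contributes $O(\omega^{-(r+1)s})$ by Lemma~\ref{lem:low}(a) and H\"older's
inequality.

On the left, $\int x_{[d]}\pi_{[d]}\varphi_t=1$, while Cauchy--Schwarz gives
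\[
\int x'_{[d]}\pi_{[d]}\varphi_t
=\frac1{\mathcal M(t)}\int e^{t^\top v}x'_{[d]}\,dQ
=\frac{\mathcal M'(t)}{\mathcal M(t)}+O(\delta^{1/2}e^{C\omega^2}).
\]
Here $\mathcal M'$ is the moment generating function of $V$ under $\P'$. The
error is $O(\delta^c)$ for small $c_0$. Taking logarithms,
\[
\sup_{|t|\le\omega}\big|t^\top(\mu'-\mu)+t^\top(\Sigma'-\Sigma)t/2\big|
\le C\omega^{-(r+1)s}.
\]
The odd and even parts in $t$ give
\begin{equation}\label{eq:modulus}
|\mu'-\mu|\le C\omega^{-(r+1)s-1},\qquad
\|\Sigma'-\Sigma\|\le C\omega^{-(r+1)s-2}.
\end{equation}

\paragraph{An estimator.}
For two laws in the model,
\[
\|\P^O-\P'^O\|_1\le C|\theta-\theta'|+2\sum_j\int|\pi_j-\pi_j'|\varphi .
\]
Discretize $\theta$, and discretize the arguments and values of the $\pi_j$ on
the cube $[-1/\eta,1/\eta]^d$. This gives an $\eta$-net of the observed laws,
which we choose within the model, whose size $N_\eta$ satisfies
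$\log N_\eta\le C\eta^{-C}$.

Given $N\ge2$ candidate densities, the minimum distance estimator selects one
whose expected $L^1$ error is at most three times the best candidate's error
plus $C\sqrt{\log N/n}$ (\citealp{yatracos}; \citealp[Chapters 6--7]{devroye}).
With $\eta$ a small negative power of $n$, it selects a law $\hat\P$ in the
model with $\E\|\hat\P^O-\P^O\|_1\le Cn^{-c}$. Hence \eqref{eq:modulus} applies
to $\P$ and $\hat\P$ with $\delta=n^{-c/2}$, except on an event of probability
$O(n^{-c/2})$. As $\Theta$ is bounded, the upper bounds follow. \qed

\subsection{Matching all response patterns}

Let $k\ge2$ and $I=\{1,\dots,k\}$. Write $\langle\cdot\rangle$ for the average
over one period of a $2\pi$-periodic function of $\tau$. Put
$f_j(\tau)=\cos(2^j\tau)$.

\begin{lemma}\label{lem:match}
There are $\varepsilon_0>0$ and trigonometric polynomials
$\tilde f_j(\tau;\varepsilon,\lambda)$, $j\in I$, of bounded degree, with the
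following properties. Their coefficients are holomorphic in a neighborhood of
$\{|\varepsilon|,|\lambda|\le\varepsilon_0\}$ and real for real arguments. With
$p_j=\frac12e^{\varepsilon f_j}$ and
$\tilde p_j=\frac12e^{\varepsilon\tilde f_j}$,
\begin{align}
e^{\varepsilon^k\lambda}\langle\tilde p_S\rangle&=\langle p_S\rangle
&&\text{for all nonempty }S\subseteq I,\label{eq:match1}\\
e^{\varepsilon^k\lambda}\,\tilde p_I(\tau)&=p_I(\tau)
&&\text{for all }\tau.\label{eq:match2}
\end{align}
\end{lemma}

\begin{proof}
For a $k$-tuple $h$ of trigonometric polynomials, let
$\Psi_h(y)=\log\langle\exp\sum_jy_jh_j\rangle$ for $y$ near zero. For nonempty
$S\subseteq I$, define
\[
\Gamma_S(h,\varepsilon)
=\varepsilon^{-|S|}\sum_{D\subseteq S}(-1)^{|S\setminus D|}
\Psi_h(\varepsilon1_D)
=\int_{[0,1]^S}(\partial_S\Psi_h)(\varepsilon y)\,dy.
\]
Here $\partial_S$ differentiates once in each coordinate of $S$, and $y_j=0$
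outside $S$. The integral shows that $\Gamma_S$ is holomorphic in $\varepsilon$
and the coefficients of $h$, also at $\varepsilon=0$. There it equals the joint
cumulant of $(h_j)_{j\in S}$.

Let $\mathcal B$ be the space of $k$-tuples $b$ of real trigonometric
polynomials for which $\sum_jb_j$ is constant. We claim that the derivative of
$(\Gamma_S(\cdot,0))_S$ at $f$ maps $\mathcal B$ onto $\R^{2^k-1}$. These
cumulants and the moments $\langle h_S\rangle$ are related by a polynomial map
with polynomial inverse. So it suffices to prove the claim for the moments.

If the claim fails, there is a nonzero multilinear polynomial $F$ with $F(0)=0$
and
\[
\Big\langle\sum_jb_j\,(\partial_jF)(f)\Big\rangle=0
\quad\text{for all }b\in\mathcal B.
\]
For $i\neq j$, take $b_i=-b_j=(\partial_iF-\partial_jF)(f)$, with the other
entries zero. This shows that $(\partial_iF-\partial_jF)(f)$ vanishes
identically. The products $f_S$ have distinct degrees $\sum_{j\in S}2^j$, so
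they are linearly independent. Hence $\partial_iF=\partial_jF$ as polynomials.
Since $\partial_jF$ does not involve the $j$th variable, this common polynomial
is constant. Taking $b=(1,0,\dots,0)$ shows that it is zero. Thus $F=0$, a
contradiction.

Choose a subspace of $\mathcal B$ of dimension $2^k-1$ on which the derivative
is bijective. The holomorphic implicit function theorem gives
$b(\varepsilon,\lambda)$ in its complexification, real for real arguments, such
that $b(0,0)=0$ and
\[
\Gamma_S(f+b,\varepsilon)=\Gamma_S(f,\varepsilon)
+(-1)^{|S|}\varepsilon^{k-|S|}\lambda\quad\text{for all nonempty }S.
\]
Set $\tilde f=f+b$. Multiply by $\varepsilon^{|S|}$ and sum over the nonempty
subsets $S$ of a nonempty $D$. This gives
$\Psi_{\tilde f}(\varepsilon1_D)=\Psi_f(\varepsilon1_D)-\varepsilon^k\lambda$,
which is \eqref{eq:match1}. Finally,
$\tilde p_I/p_I=\exp(\varepsilon\sum_jb_j)$ is constant in $\tau$. So
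\eqref{eq:match1} for $S=I$ implies \eqref{eq:match2}.
\end{proof}

\subsection{Theorem~\ref{thm:normal}: lower bounds}\label{app:lower}

\paragraph{Two normal laws.}
Let $k=r+1$ and fix an interior point $\theta$ of $\Theta$. Choose $\gamma$
supported on $I$ with $B\gamma=0$ and $\gamma^\top\Sigma^{-1}\gamma=1$. Put
$L=\gamma^\top\Sigma^{-1}(V-\mu)$. Under $\theta$, $L$ is standard normal and
$\operatorname{Cov}(V,L)=\gamma$. Hence $L$ is independent of $(V_{-I},Z)$.

Let $\omega=C_2\sqrt{\log n}$ and $\varepsilon=c_2\omega^{-s}$. Define
$\theta'$ by keeping $(a,B,\Omega)$ and setting
\[
\mu'=\mu+\eta_1\gamma,\quad\Sigma'=\Sigma+\eta_2\gamma\gamma^\top,\qquad
\eta_1=c_3\varepsilon^k/\omega,\quad
\eta_2\in\{0,\,c_3\varepsilon^k/\omega^2\}.
\]
Then $\theta'\in\Theta$ for large $n$. Only the law of $L$ has changed, and the
density ratio $\rho(L)$ satisfies
\[
\log\rho(L)=\frac{L^2}2-\frac{(L-\eta_1)^2}{2(1+\eta_2)}
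-\frac12\log(1+\eta_2),\qquad \E\rho^2\le C.
\]
So $\lambda(L)=\varepsilon^{-k}\log\rho(L)$ is a polynomial of degree at most
two in $L/\omega$, with coefficients $O(c_3)$. Fix $c_3$ so small that
$|\lambda(L)|\le\varepsilon_0$ for all complex $|L|\le3\omega$.

\paragraph{Two response mechanisms.}
Let $\chi:\R\to[0,1]$ be smooth, equal to one on $[-2,2]$ and zero outside
$[-3,3]$. With $\tau=\omega\sum_{j\in I}v_j$, define for $j\in I$
\[
\pi_j(v)=p_j(\tau),\qquad
\pi_j'(v)=\tilde p_j\big(\tau;\varepsilon,\lambda(L)\chi(L/\omega)\big).
\]
For $j\notin I$, let $\pi_j=\pi_j'=1/2$. The derivatives of order $m\ge0$ of
$\pi_j-1/2$ and $\pi'_j-1/2$ are $O(\varepsilon\omega^m)$. By interpolation,
their $C^s$ norms are $O(\varepsilon\omega^s)=O(c_2)$. For small $c_2$, the
resulting laws $\P,\P'$ satisfy P and N.

\paragraph{Closeness of the observed laws.}
Fix $D$ and put $S=I\setminus D$. With expectations under $\theta$,
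\[
\|Q_D'-Q_D\|_1\le\E\big|\E[\rho\pi'_S-\pi_S\mid V_{-D},Z]\big|.
\]
If $S=\emptyset$, this is zero by the independence of $L$ and $(V_{-I},Z)$. In
the other cases we may discard an event of probability $O(e^{-\omega^2/2})$ at
a cost of $O(e^{-\omega^2/4})$, since $\E\rho^2\le C$. If $S=I$, the integrand
vanishes on $\{|L|\le2\omega\}$ by \eqref{eq:match2}.

In the remaining case choose $j\in I\cap D$. It suffices to bound the
conditional expectation given the larger collection $(V_{-j},Z)$. Conditionally,
\[
L=L_0+\sigma_1\xi,\qquad\tau=\tau_0+\omega\sigma\xi,\qquad
\xi\sim\mathcal N(0,1),
\]
where $\sigma>0$ is the conditional standard deviation of $V_j$ and
$|\sigma_1|\le1$. The variable $L_0$ is centered normal with variance at most
one. Discard the event that $|L_0|>\omega$ or $|\xi|>\omega$. On the rest,
$\chi(L/\omega)=1$ and
\[
\rho\pi'_S-\pi_S=\sum_{l\ne0}\Delta_l(\lambda(L))\,e^{\ii l\tau}.
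\]
The constant Fourier coefficient is absent by \eqref{eq:match1}. Each
$\Delta_l$ is holomorphic, and two integrations by parts in $\tau$ give
$\sup_{|\lambda|\le\varepsilon_0}|\Delta_l|\le C/l^2$.

It remains to bound
\[
\int_{-\omega}^{\omega}\Delta_l(\lambda(L_0+\sigma_1\xi))\,
e^{\ii l\omega\sigma\xi-\xi^2/2}\,d\xi .
\]
Replace the segment by the other three sides of the rectangle of height
$\min(\sigma,1)\,\omega$, in the upper half-plane if $l>0$ and the lower one if
$l<0$. In this rectangle $|L_0+\sigma_1\xi|\le3\omega$. For $\xi=x+\ii y$ there,
\[
|e^{\ii l\omega\sigma\xi-\xi^2/2}|
\le e^{-\omega\sigma|y|+y^2/2-x^2/2}\le e^{-(x^2+y^2)/2}.
\]
So the integral is $O(l^{-2}e^{-c\omega^2})$.

Summing over $l$ and using \eqref{eq:tv} gives
$\|\P^O-\P'^O\|_1\le Ce^{-c\omega^2}$. For large $C_2$ this is $O(n^{-2})$, so
the distance between the laws of the two samples tends to zero. By Le Cam's
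two-point inequality, the minimax errors are at least $c\eta_1$ for $\mu$ and
$c\eta_2$ for $\Sigma$. With $\eta_2>0$ these are the stated rates. \qed

\subsection{Proof of Corollary~\ref{cor}}

The effects are Lipschitz functions of the means and covariances in the two
arms, so Theorem~\ref{thm:normal} gives the upper bound.

For the lower bound, write $B=(B_M,B_Y)$. Choose an interior $\theta$ with
$\beta B_Y\ne0$ and $B_M+\beta B_Y\ne0$. Use $\P$ from
Section~\ref{app:lower} in the control arm, and either $\P$ or $\P'$ in the
treated arm, with $\eta_2=0$. The arms then share $(\Sigma,a,B,\Omega)$. Since
$\gamma$ is proportional to $(B_Y,-B_M)$, the changes in NIE and NDE are fixed
nonzero multiples of $\eta_1\beta B_Y$ and $\eta_1(B_M+\beta B_Y)$. Both have
order $(\log n)^{-(s+1/2)}$. \qed

\section{Appendix to Section~\ref{sec:graph} (Confidence sets for general
graphs)}\label{app:graph}

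Here $\mu,\Sigma,a,B,\Omega$ refer to $\P_0$. For $\P\in\mathcal P_G$, put
$u_j=\pi_j^0/\pi_j-1$. This function depends only on $v_{N(j)}$ and has bounded
$C^s$ norm. Let $s_1=\min(s,1)$.

\subsection{Proof of Theorem~\ref{thm:graph}(i)}

Let $\|\psi\|_\BL$ be the sum of the supremum norm and the Lipschitz constant
of $\psi$, and let $d_\BL$ be the dual distance between measures. We first show
that if $\P\in\mathcal P_G$ and $d_\BL(\P^O,\P_0^O)\le\delta$, then
\begin{equation}\label{eq:local}
|\mu(\P)-\mu|\le C\delta^c+C\{\log(1/\delta)\}^{-gs/2},
\end{equation}
where the last term is absent if $g=\infty$.

\paragraph{Approximate shadow variable equations.}
Take a bounded $s_1$-H\"older function of $(v,z)$ and mollify it at scale
$\delta$. This changes it by $O(\delta^{s_1})$ and leaves a Lipschitz constant
$O(\delta^{s_1-1})$. So its integrals against $Q$ and against the complete-case
measure $Q^0$ of $\P_0$ differ by at most $C\delta^{s_1}$ times its $C^{s_1}$
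norm. Apply this to $\psi x_D$ in \eqref{eq:Q}, and compare $Q_D$ with $Q_D^0$.
For every $\psi(v_{-D},z)$ we get
\[
\Big|\E_0\Big[\psi\Big\{\prod_{j\in D}(1+u_j)-1\Big\}\Big]\Big|
\le C\delta^{s_1}\|\psi\|_\BL .
\]
The same $\psi$ is admissible for every subset of $D$. By inclusion--exclusion,
$|\E_0[\psi u_D]|\le C\delta^{s_1}\|\psi\|_\BL$ for nonempty $D$.

We extend this to unbounded functions of $w=(v_{-D},z)$. Suppose
$|\psi|+|\nabla\psi|\le\Lambda e^{\nu|w|}$ with $\nu\ge1$. Cut $\psi$ off
between radii $T$ and $T+1$. Use $\nu T\le\nu^2+T^2$ for the inner part, and
Cauchy--Schwarz with normal tails for the outer part. This bounds
$|\E_0[\psi u_D]|$ by $C\Lambda e^{C\nu^2}(\delta^{s_1}e^{T^2}+e^{-cT^2})$.
Taking $T^2=(s_1/2)\log(1/\delta)$ gives
\begin{equation}\label{eq:weak}
|\E_0[\psi u_D]|\le C\Lambda e^{C\nu^2}\delta^c .
\end{equation}

\paragraph{Expanding the target.}
By \eqref{eq:Q}, $\mu(\P)=\int v\,x_{[d]}\,dQ$. Cut $v$ off at radius $T$. By
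the second moment bound, replacing $Q$ by $Q^0$ costs at most
$C/T+CT\delta^{s_1}$. Hence
\begin{equation}\label{eq:expand}
\mu(\P)-\mu=\sum_{D\ne\emptyset}\E_0[Vu_D]+O(\delta^{s_1/2}).
\end{equation}

\paragraph{Terms with $|D|\ge g$.}
No column of $B$ is zero, so we can apply \eqref{eq:weak} to
$\psi_{\{j\},\zeta}$ from \eqref{eq:psi}. This shows that each $u_j$ satisfies
\eqref{eq:small}. Lemma~\ref{lem:low}(a) with $t=0$ and H\"older's inequality
give
\[
|\E_0[Vu_D]|\le C\omega^{-|D|s}\le C\{\log(1/\delta)\}^{-gs/2}.
\]

\paragraph{Terms with $|D|<g$.}
The subgraph induced on $D$ has a strongly connected component $S$ with no
arrow into $D\setminus S$. Then $u_{D\setminus S}$ does not depend on $v_S$.
Also, $S$ is shadowed, because $|S|<g$.

Let $p_0$ be the density of $(V,Z)$ under $\P_0$. For each coordinate $w$ of
$(v_{-N(S)},z)$, let $\ell_w=-\partial_w\log p_0$. These affine functions have
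the same span as the entries of $z-a-Bv$ together with
$\{\Sigma^{-1}(v-\mu)\}_j$, $j\notin N(S)$. Since \eqref{eq:gamma} has no
nonzero solution supported on $S$, their coefficient vectors on $v_S$ span
$\R^S$. So each coordinate of $v$ can be written as
\[
v_i=\sum_wc_w\ell_w+\ell(v_{-S},z)
\]
with constants $c_w$ and an affine function $\ell$.

Let $b(v_{-S})$ be a mollification of $u_{D\setminus S}$ at scale $\eta$. It is
within $C\eta^{s_1}$ of $u_{D\setminus S}$, and its derivatives up to order two
are $O(\eta^{-2})$. The function $u_S$ depends on none of the coordinates $w$.
Integration by parts therefore gives
\[
\E_0[V_i\,u_S\,b]=\E_0\Big[u_S\Big(\sum_wc_w\partial_wb+\ell b\Big)\Big].
\]
The expression in parentheses depends only on $(v_{-S},z)$. By
\eqref{eq:weak}, the right side is $O(\eta^{-2}\delta^c)$. Taking
$\eta=\delta^{c/3}$ shows that $|\E_0[Vu_D]|$ is at most a constant times a
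positive power of $\delta$. With \eqref{eq:expand}, this proves
\eqref{eq:local}.

\paragraph{The confidence set.}
Let $\P_n$ be the empirical law of $O$, and let $q=2d+r$. Divide the cube
$[-T,T]^q$ into $O(T^{2q})$ cells of side at most $1/T$. The moment bound gives
\[
\E\,d_\BL(\P_n,\P^O)\le C(T^{-1}+T^qn^{-1/2}),
\]
uniformly over $\mathcal P_G$. With $T=n^{1/(2q+2)}$ this is $O(\delta_n^2)$,
where $\delta_n=n^{-1/(4q+4)}$. Let $\mathcal C_n$ be the closure of
\[
\{\mu(\P):\P\in\mathcal P_G,\ d_\BL(\P_n,\P^O)<\delta_n\}.
\]
It is measurable, since a countable dense set of pairs $(\mu(\P),\P^O)$ gives
the same closure. By Markov's inequality, its coverage is at least
$1-C\delta_n$. Under $\P_0$, with probability tending to one, every law in the
display is within $2\delta_n$ of $\P_0^O$. Now apply \eqref{eq:local}. \qed

\subsection{Proof of Theorem~\ref{thm:graph}(ii)}

\paragraph{Construction.}
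Take a strongly connected set $S$ of size $g$ that is not shadowed. Take
$\gamma$ supported on $S$ satisfying \eqref{eq:gamma} and
$\gamma^\top\Sigma^{-1}\gamma=1$. Under $\P_0$, the variable
$L=\gamma^\top\Sigma^{-1}(V-\mu)$ is standard normal and independent of
$(V_{-S},Z)$. It depends only on $V_{N(S)}$. So we can write
$L-\pi/2=\sum_{j\in S}\ell_j$, with $\ell_j$ affine in $v_{N(j)}$.

For $j\in S$, define $\xi_j\in\mathbb Z^d$ as follows. Its $j$th entry is the
number of arrows from $j$ to $S$. Its $i$th entry is $-1$ if $i\in S$ and
$i\to j$. All other entries are zero. Then $\sum_{j\in S}\xi_j=0$. Let
$\omega=C_2\sqrt{\log n}$ and $\varepsilon=c_2\omega^{-s}$, and set
\[
u_j(v)=\varepsilon\cos\{\omega\,\xi_j^\top v+\ell_j(v)\}\quad(j\in S),
\qquad u_j=0\quad(j\notin S).
\]
Let $\P_1$ have conditionally independent indicators with response
probabilities $\pi_j^0/(1+u_j)$. Let its density of $(V,Z)$ be
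$m^{-1}p_0\prod_j(1+u_j)$, where $m$ is the normalizing constant.

Each $u_j$ depends only on $v_{N(j)}$, has $C^s$ norm $O(c_2)$, and tends to
zero uniformly. So $\P_1\in\mathcal P_G$ for small $c_2$ and large $n$. The law
of $Z$ given $V$ is unchanged. The complete-case measure is $Q^0/m$, so the
distribution among complete cases is also unchanged.

\paragraph{Only one product has a slowly varying part.}
For nonempty $D\subseteq S$,
\[
u_D=(\varepsilon/2)^{|D|}\sum_{\sigma\in\{\pm1\}^D}
\exp\Big\{\ii\sum_{j\in D}\sigma_j(\omega\,\xi_j^\top v+\ell_j)\Big\}.
\]
Put $\sigma_j=0$ for $j\notin D$. For $i\in D$, the $i$th entry of
$\sum_j\sigma_j\xi_j$ is
\[
\sum_{j\in S:\ i\to j}(\sigma_i-\sigma_j).
\]
Each summand is zero or has the sign of $\sigma_i$. So these entries vanish for
all $i\in D$ only if $\sigma_j=\sigma_i$ whenever $i\in D$, $j\in S$ and
$i\to j$. By strong connectivity, this forces $D=S$ and constant $\sigma$. The
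two terms of this kind add up to $2(\varepsilon/2)^g\sin L$.

Every other term has frequency at least $\omega-C$ in absolute value in some
coordinate $i\in D$. Given $(V_{-i},Z)$, the variable $V_i$ is normal with a
fixed positive variance. So the conditional mean of such a term is
$O(e^{-c\omega^2})$. The expectation of its product with $V-\mu$ has the same
order, by differentiating the normal characteristic function.

\paragraph{Conclusion.}
Since $\E_0[\sin L\mid V_{-S},Z]=0$, we obtain
\[
|\E_0[u_D\mid V_{-D},Z]|\le Ce^{-c\omega^2}\quad\text{for all nonempty }D.
\]
In particular $m=1+O(e^{-c\omega^2})$. The density of $Q_D$ under $\P_1$
relative to $Q_D^0$ is $m^{-1}\E_0[\prod_{j\in D}(1+u_j)\mid V_{-D},Z]$. By
expanding the product and using iterated expectation, this is
$1+O(e^{-c\omega^2})$. For large $C_2$, \eqref{eq:tv} gives
$\|\P_1^O-\P_0^O\|_1=O(n^{-2})$.

On the other hand,
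$\E_0[(V-\mu)\sin L]=\gamma\,\E_0[L\sin L]=e^{-1/2}\gamma$. Therefore
\[
\mu(\P_1)-\mu=2e^{-1/2}(\varepsilon/2)^g\gamma+O(e^{-c\omega^2}),
\]
which has norm at least $c(\log n)^{-gs/2}$. The laws of the two samples are at
total variation distance $o(1)$. So an honest confidence set contains both
$\mu$ and $\mu(\P_1)$ with $\P_0$-probability at least $1-2\alpha-o(1)$. \qed

\end{document}
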